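# Threshold neurons in white noise: from crossing geometry to the covariance spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-triggered covariance analysis counts the features of a neuron by counting eigenvalues. We ask what becomes of this count as the time resolution is refined. We consider finite-dimensional models with additive white noise in the voltage, and trials weighted with finite relative entropy. Each spike is assumed to reach a locally smooth threshold after a positive time below it. The crossing must be either *direct* (the threshold is transverse to the voltage axis) or *hidden* (it is set on a function of the other variables whose velocity has nonzero voltage derivative).

With $N$ time bins, the number of eigenvalues below a fixed negative level, divided by $\log N$, has an explicit limit that depends only on the fraction $p$ of direct crossings. In units of the stimulus variance, these eigenvalues fill the band $[-8(1-\log 2)p/\pi,\,0]$. One positive eigenvalue of order $\log N$ appears precisely when more than one kind of crossing occurs: upward in voltage, downward in voltage, or hidden. Under a logarithmic moment condition, the rest of the covariance is bounded in Hilbert–Schmidt norm. In particular, isolated voltage-threshold spikes of the Hodgkin–Huxley model have a covariance operator with essential spectrum $[-0.781\ldots,0]$ at every stimulus variance.

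## 1 Introduction

White noise analysis aims to replace a neuron by a few linear filters and a decision rule. If the decision depends on $k$ projections of a Gaussian stimulus, the spike-triggered covariance (STC) differs from the prior covariance by a matrix of rank at most $k$ [2]. Hong, Agüera y Arcas and Fairhall [1] connected this rank with the underlying dynamical system. For $n$ linear variables and a threshold in their phase space, they obtained at most $n+1$ features, typically spanned by the spike-triggered average (STA) and its derivatives. They compared thresholds on voltage, on a recovery variable and on both. They also found numerically that a positive eigenvalue emerges when a bent threshold is reached on both of its parts.

The bound $n+1$ is exact when every upward crossing of the sampled linear system counts as a spike. However, a voltage driven by white noise recrosses a level infinitely often. To keep the firing rate finite as the sampling is refined, one needs a reset, a dead time or an isolation criterion. What is the covariance spectrum in this limit? Which part of it is set by the threshold, and which by the ion channels?

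For the two kinds of crossing defined below, we show that the leading part of the spectrum is determined by the orientation of the threshold relative to the voltage axis, and we compute it exactly.

The closest analytic results concern the first moment. Paninski [3] and Badel, Gerstner and Richardson [4] found the square-root singularity of the mean voltage before a spike; see also [5]. For the second moment, there is a weak-noise expansion for oscillating neurons [6]. There are also the integrate-and-fire simulations of Agüera y Arcas and Fairhall [7], which show a long series of negative modes that chirp near the spike. We know of no earlier determination of the limiting spectrum, even for the perfect integrator.

The Bessel description of Brownian motion near a first passage or an extremum is classical [8–10]. Convergence at one time scale does not control a matrix that spans many scales. We obtain that control from Talagrand's transport inequality [11].

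### 1.1 Spiking models and thresholds

The input is $I=\sigma\dot B$, where $\sigma>0$ and $B$ is a Brownian motion on the real line, relative to a filtration $(\mathcal F_t)$ under a probability $P$. The state $Y=(V,W)\in\mathbb R\times\mathbb R^{n-1}$ is adapted and right-continuous for $t\ge-1$. Shortly before a spike it obeys

$$dY=f(Y)\,dt+\sigma e_V\,dB,\qquad e_V=(1,0,\dots,0).\tag{1}$$

At other times it may be reset or clamped. The subthreshold region is $\{\theta<0\}$.

A spike at time $\tau$ is **regular** if three conditions hold.

1. On some interval $[\tau-r,\tau)$, $Y$ obeys (1) and $\theta(Y)<0$.
2. The limit $y^*=Y_{\tau-}$ exists and $\theta(y^*)=0$. Near $y^*$, $f$ is $C^1$ and $\theta$ is $C^2$.
3. The crossing is of one of two kinds.
   - **Direct:** $\partial_V\theta(y^*)\ne0$. We put $\chi=\operatorname{sign}\partial_V\theta(y^*)$.
   - **Hidden:** $\theta$ is independent of $V$ near $y^*$, and $a=f\cdot\nabla\theta$ satisfies $\partial_Va(y^*)\ne0$. We put $\chi=0$.

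We also need a quantitative version. For $0<r\le1$, a regular spike is **$r$-regular** if condition 1 holds with this $r$, if $|y^*|\le1/r$, and if the following hold throughout the open ball of radius $r$ about $y^*$:

- $f$ is $C^1$, $\theta$ is $C^2$, and $|f|,|Df|,|\nabla\theta|\le1/r$;
- in the direct case, $|\partial_V\theta|\ge r$;
- in the hidden case, $\partial_V\theta=0$, $|\partial_Va|\ge r$ and $|a|,|\nabla a|\le1/r$.

By continuity, every regular spike is $r$-regular for all small $r$. Let $\rho$ be the largest such $r$ among $1,\frac12,\frac14,\dots$

### 1.2 White noise analysis

A spike-triggered **ensemble** is a random time $\tau\in[0,T_0]$ together with a probability $P^*$ of finite relative entropy $H(P^*|P)$. The time $\tau$ need not be a stopping time.

For example, $P^*$ may be $P$ conditioned on the occurrence of a spike. To average over all $J$ spikes in a trial, choose $\tau$ uniformly among them and take $dP^*=J\,dP/\mathbb EJ$. The entropy is then finite if $\mathbb E J\log J<\infty$.

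Fix a window length $T$ and let $\Delta=T/N$. Unless stated otherwise, the recorded spike time $\tau_N$ lies in $\Delta\mathbb Z\cap[-1,T_0+1]$ and satisfies

$$P^*\big(|\tau_N-\tau|>\Delta^{1-\eta}\big)\to0\quad\text{for every }\eta>0.\tag{2}$$

Rounding $\tau$ to the grid is the basic example. The binned stimulus history $\xi\in\mathbb R^N$ and its moments, in units of $\sigma$ and $\sigma^2$, are

$$\xi_j=\frac{B_{\tau_N-(j-1)\Delta}-B_{\tau_N-j\Delta}}{\sqrt\Delta},\qquad \mathrm{STA}_N=\mathbb E^*\xi,\qquad C_N=\operatorname{Cov}^*\xi-\mathrm{Id}.$$

These are population moments, without sampling error. The neuron will enter the leading asymptotics through just two numbers,

$$p=P^*(\chi\ne0),\qquad q=\mathbb E^*\chi .$$

## 2 The perfect integrator

For $dV=\sigma\,dB$ started far below a voltage threshold, the integrated input read backward from the spike is a three-dimensional Bessel process $R$ started at zero [8]. Its mean velocity is

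$$m(s)=\sqrt{2/(\pi s)}.$$

In Appendix A we show that the covariance of its increments is $\delta(s-t)+K(s,t)$, where

$$K(s,t)=-\frac{2}{\pi\sqrt{st}}\left(1-\sqrt{1-\frac{\min(s,t)}{\max(s,t)}}\right).\tag{3}$$

The change of variable $s=Te^{-u}$, with $h(s)\mapsto\sqrt s\,h(s)$, is unitary from $L^2(0,T)$ to $L^2(0,\infty)$. It turns $K$ into convolution by $-k$, where

$$k(u)=\frac2\pi\Big(1-\sqrt{1-e^{-|u|}}\Big)=\frac2\pi\sum_{j\ge1}\gamma_je^{-j|u|},\qquad \gamma_j=\frac{\binom{2j}{j}}{(2j-1)4^j}.$$

The Fourier transform of $k$ is

$$\kappa(\omega)=\frac4\pi\sum_{j\ge1}\frac{j\gamma_j}{j^2+\omega^2}.\tag{4}$$

On $[0,\infty)$ it decreases strictly to zero from

$$\kappa_0=\frac4\pi\int_0^1\frac{1-\sqrt{1-x}}{x}\,dx=\frac{8(1-\log2)}{\pi}=0.781\ldots$$

Thus $-\kappa_0\le K\le0$. Restrict the function $s^{-1/2+i\omega}$ to $[Te^{-2L},Te^{-L}]$ and normalize it. As $L\to\infty$, these functions tend weakly to zero. Since $k$ is integrable, they are approximate eigenvectors with eigenvalue $-\kappa(\omega)$. The essential spectrum of $K$ is therefore $[-\kappa_0,0]$.

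The real modes are chirps, $s^{-1/2}\cos(\omega\log s+\text{const})$, in qualitative agreement with [7]. Up to a constant, $s^{-1/2+i\omega}$ is the Riemann–Liouville derivative of $m$ of order $-i\omega$. Derivatives of the STA thus still describe the features, as in [1], but their orders are imaginary.

By scaling, the binned moments of $R$ do not depend on $\Delta$:

$$(m_N)_j=\int_{j-1}^jm,\qquad (K_N)_{ij}=\int_{i-1}^i\int_{j-1}^jK.$$

In particular, $|m_N|^2=\frac2\pi\log N+O(1)$. Let $\Omega(\lambda)$ be the positive solution of $\kappa(\omega)=\lambda$ for $0<\lambda<\kappa_0$, and put $\Omega(\lambda)=0$ for $\kappa_0\le\lambda\le\infty$.

**Lemma 1.** *For $\lambda>0$, the number of eigenvalues of $K_N$ below $-\lambda$ is $\frac1\pi\Omega(\lambda)\log N+o(\log N)$.*

The proof is in Appendix A.

## 3 Fully nonlinear systems

### 3.1 The limiting spectrum

**Theorem 1.** *Consider an ensemble as in §1.2 whose spike is $P^*$-almost surely regular, with recorded times satisfying (2). As $N\to\infty$:*

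*(a) For every $\lambda>0$,*

$$\frac{\#\{\text{eigenvalues of }C_N\text{ below }-\lambda\}}{\log N}\longrightarrow\frac1\pi\,\Omega(\lambda/p),$$

*and the number of eigenvalues above $\lambda$ is $o(\log N)$.*

*(b) The largest eigenvalue is $\frac2\pi(p-q^2)\log N+o(\log N)$, and all others are uniformly $o(\log N)$. If $p>q^2$, the leading eigenvector is asymptotically parallel to $m_N$.*

*(c) $|\mathrm{STA}_N-q\,m_N|=o(\sqrt{\log N})$.*

Since $\Omega(\lambda)\to\infty$ as $\lambda\to0$, any positive fraction of direct crossings forces $\operatorname{rank}C_N/\log N\to\infty$. No fixed number of filters then describes the spikes at all resolutions. For $p=1$, the number of eigenvalues below $-0.05$ grows like $4.4\log_{10}N$, approximately.

The coefficient $p-q^2$ is the variance of $\chi$. It is positive exactly when more than one kind of crossing occurs. The probabilities of the three kinds are $(p\pm q)/2$ and $1-p$, so they can be recovered from the STA and STC.

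A logarithmic moment gives bounded errors.

**Theorem 2.** *Suppose the spike is almost surely regular and $\mathbb E^*\log(1/\rho)<\infty$. Let $\tau_N$ be either a grid point within $\Delta$ of $\tau$, or $\tau$ itself. Then*

$$|\mathrm{STA}_N-q\,m_N|=O(1),\qquad \big\|C_N-pK_N-\ell_N\ell_N^{\mathsf T}\big\|_{\rm HS}=O(1),$$

*for vectors $\ell_N$ with $|\ell_N-\sqrt{p-q^2}\,m_N|=O(1)$.*

*If moreover $\chi$ is constant and $\tau_N=\tau$, the matrices $C_N$ are compressions of a bounded operator $C$ on $L^2(0,T)$, and $C-pK$ is Hilbert–Schmidt. For direct crossings, $C$ has essential spectrum $[-\kappa_0,0]$. For hidden crossings, $C$ is Hilbert–Schmidt.*

### 3.2 Reduction to a coupling

Let $\Lambda_N^{\pm1}$ be the law of the normalized bin increments of $\pm R$, and let $\Lambda_N^0$ be the standard Gaussian law on $\mathbb R^N$. For $\tilde P\ll P^*$ define

$$D_N(\tilde P)=\min\mathbb E|\xi-\xi^0|^2 .$$

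The minimum is over couplings in which $(\chi,\xi)$ has its law under $\tilde P$, and $\xi^0$ has conditional law $\Lambda_N^\chi$ given $\chi$.

**Proposition.** *Under the assumptions of Theorem 1, $D_N(P^*)=o(\log N)$. Under those of Theorem 2, $D_N(P^*)=O(1)$.*

This is proved in Appendices B and C.

*Proof of Theorems 1 and 2.* Put $D=D_N(P^*)$. In an optimal coupling,

$$\xi=\chi m_N+z+v,\qquad \mathbb E|v|^2=D,$$

where, given $\chi$, the vector $z$ is centered with covariance $\mathrm{Id}+\chi^2K_N\le\mathrm{Id}$. Taking means gives both statements about the STA.

By Cauchy–Schwarz, $|\operatorname{Cov}(z,v_j)|^2\le\operatorname{Var}v_j$ for each coordinate $j$. Hence $E_N=\operatorname{Cov}(z,v)+\operatorname{Cov}(v,z)$ has Hilbert–Schmidt norm at most $2\sqrt D$.

Write $v=\chi w+v^\perp$, with $w$ deterministic and $v^\perp$ uncorrelated with $\chi$. Put $F_N=\operatorname{Cov}v^\perp$ and $\ell_N=\sqrt{p-q^2}\,(m_N+w)$. Since $z$ is uncorrelated with $\chi$,

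$$C_N=pK_N+\ell_N\ell_N^{\mathsf T}+E_N+F_N,\tag{5}$$

where

$$F_N\ge0,\qquad \operatorname{tr}F_N\le D,\qquad |\ell_N-\sqrt{p-q^2}\,m_N|\le\sqrt D.$$

For any $\delta>0$, the matrix $C_N-pK_N$ therefore has at most $1+16D/\delta^2+2D/\delta$ singular values above $\delta$. Theorem 1(a) follows from Weyl's inequalities, Lemma 1, $K_N\le0$ and the continuity of $\Omega$. Part (b) follows from $\|C_N-\ell_N\ell_N^{\mathsf T}\|\le1+2\sqrt D+D$.

If $D=O(1)$, then (5) gives the matrix estimate in Theorem 2. If $\chi$ is constant, $\ell_N=0$. If also $\tau_N=\tau$, the matrices $C_N-pK_N$ represent one quadratic form on the step functions with breakpoints in $T\mathbb Q$. Its restrictions to the nested subspaces $N=1!,2!,\dots$ have bounded Hilbert–Schmidt norm, so it extends to a Hilbert–Schmidt operator. Compact perturbations preserve the essential spectrum. ∎

## 4 FitzHugh–Nagumo model

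Consider

$$dV=f_V(V,W)\,dt+\sigma\,dB,\qquad dW=(V-bW)\,dt,$$

where $f_V$ is either the FitzHugh–Nagumo drift or its linearization. Start the system from a fixed state at a time no later than $-1$.

Let the threshold be a simple curve bounding the subthreshold region. We assume that it consists of finitely many straight rays and compact regular analytic arcs, meeting without cusps. A compact piece of a nonconstant zero-input trajectory, such as the dynamical threshold of [1], is an allowed arc.

Call a crossing **isolated** if it follows at least a prescribed positive time in the subthreshold region. We average over the isolated crossings in $[0,T_0]$, assuming that they occur with positive probability.

**Corollary 1.** *For every $\sigma>0$, this ensemble is almost surely regular and has $\mathbb E^*\log(1/\rho)<\infty$. Both theorems therefore apply.*

*Proof.* The number of isolated crossings is bounded, so $dP^*/dP$ is bounded. Take $\theta$ to be the signed distance to the threshold. Let $Z$ be the finite set of junctions and isolated points where the tangent is parallel to the $V$ axis. Away from $Z$, a crossing is direct unless it lies on a straight piece parallel to that axis. On such a piece it is hidden, with $\partial_Va=\pm1$.

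There are no cusps, and analytic functions vanish to finite order. Hence

$$\log(1/\rho)\le c\Big(\log(2+|y^*|)+\log^+\frac1{\operatorname{dist}(y^*,Z)}\Big).$$

Since $y\cdot f(y)\le c(1+|y|^2)$, the supremum of $|Y|$ up to time $T_0$ has all moments. It remains to show that $\mathbb E\log^+(1/d_z)<\infty$ for each $z\in Z$, where $d_z=\min_{[0,T_0]}|Y_t-z|$.

Let $Q$ be the path law with $f_V=0$. By Girsanov's theorem, the actual path law has finite entropy relative to $Q$. Under $Q$, the state $Y_t$ is Gaussian with density bounded uniformly on $[0,T_0]$.

Divide time into intervals of length $\delta$. Outside an event of probability $O(\delta)$, the voltage varies by at most $\delta^{1/3}$ on each. If then $d_z\le\delta$, some grid time has $|V-z_V|\le2\delta^{1/3}$ and $|W-z_W|\le c\delta$. A union bound gives $Q(d_z\le\delta)\le c\delta^{1/3}$. Thus $\mathbb E_Qd_z^{-1/4}<\infty$, and the entropy inequality (6) below finishes the proof. ∎

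The five kinds of threshold compared in [1] now fall into four cases.

| Threshold | Band | Eigenvalue of order $\log N$ |
|---|---|---|
| $V$ only, or an oblique line | $[-\kappa_0,0]$ | none |
| $W$ only | none | none |
| $V$ or $W$ | $[-p\kappa_0,0]$ | $\frac2\pi p(1-p)\log N$ |
| Curve with no piece parallel to the $V$ axis | $[-\kappa_0,0]$ | $\frac2\pi(1-q^2)\log N$ |

The third row proves that, at fine resolution, a positive mode is present whenever both segments are used. This agrees with the variance dependence simulated in [1]. To leading order, changing $\sigma$ acts only through $p$ and $q$.

## 5 Hodgkin–Huxley model

Take the Hodgkin–Huxley equations with the standard rate functions [1, Appendix C]. Start them as in §4, with gates in $[0,1]$, and use exact spike times. Denote the potassium gate by $n_K$.

**Corollary 2.** *Let $\sigma>0$, and assume that the crossings in question have positive probability. For isolated crossings of a voltage level, $C$ has essential spectrum $[-\kappa_0,0]$. For isolated crossings of a level $n_K=n_0\in(0,1)$, $C$ is Hilbert–Schmidt.*

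*Proof.* In the first case $\chi=1$ and $y^*$ lies in a compact set, so $\rho$ is bounded below.

In the second case $a=\alpha_n(V)(1-n_K)-\beta_n(V)n_K$. The rate $\alpha_n$ is increasing and $\beta_n$ is a decreasing exponential. Near the threshold, therefore, $\partial_Va\ge c^{-1}e^{-c|V|}$, while $|f|,|Df|\le ce^{c|V|}$. The crossing is hidden and $\log(1/\rho)\le c(1+|V_\tau|)$. This is integrable because the voltage drift grows at most linearly. Apply Theorem 2. ∎

The first argument also covers isolated spikes of the leaky integrate-and-fire neuron, with or without a refractory period.

## 6 Summary

Under the assumptions of Theorem 2, the spike-triggered covariance has three parts. Direct crossings produce a universal band of negative eigenvalues. A mixture of crossing types produces one large positive eigenvalue. All remaining dependence on the dynamics lies in a bounded correction to the corresponding vector and in a term of bounded Hilbert–Schmidt norm. A growing number of covariance modes therefore need not indicate additional biophysical variables: one variable suffices, and the same Hodgkin–Huxley neuron has the band or lacks it according to which variable times its spikes.

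These results concern ideal white noise as the bin width tends to zero. They do not say how fine the bins must be in a particular experiment. They also do not cover hidden thresholds with $\partial_Va=0$.

## A Moments of the Bessel process

Write $R$ as the norm of a three-dimensional Brownian motion. For a uniform unit vector $U$ we have $|x|=2\,\mathbb E|U\cdot x|$, and the inner product of two independent such vectors is uniform on $[-1,1]$. Standard Gaussians with correlation $y$ have mean absolute product $\frac2\pi(\sqrt{1-y^2}+y\arcsin y)$. Hence, for $s\le t$ and $x=\sqrt{s/t}$,

$$\Gamma(s,t):=\mathbb ER_sR_t=\frac{8t}{\pi}\int_0^x\big(\sqrt{1-y^2}+y\arcsin y\big)dy=\frac2\pi\Big(3\sqrt{s(t-s)}+(t+2s)\arcsin x\Big).$$

For $s<t$,

$$\partial_t\Gamma=\frac2\pi\big(\arcsin x+x\sqrt{1-x^2}\big),\qquad \partial_s\partial_t\Gamma=\frac{2\sqrt{1-x^2}}{\pi\sqrt{st}}.$$

By symmetry and $\Gamma(t,t)=3t$, the function $s\mapsto\partial_t\Gamma$ jumps from $1$ to $2$ at $s=t$. This gives the term $\delta(s-t)$. Since $\mathbb ER_s=\sqrt{8s/\pi}$, centering subtracts $m(s)m(t)$ and leaves (3).

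*Proof of Lemma 1.* Regard $K_N$ as an operator on $L^2(0,N)$ whose kernel is the average of $K$ over unit squares. Its first row and column each have norm at most $\kappa_0$.

For $|u-u'|\le2$ we have $|k(u)-k(u')|\le ce^{-|u|}|u-u'|^{1/2}$. So on the unit square containing $(s,t)$, with $1\le s\le t$, the oscillation of $K$ is at most

$$c\,(st)^{-1/2}(s/t)\,s^{-1/2}=c\,t^{-3/2}.$$

This is square integrable on $\{1\le s\le t\}$. Thus $K_N$ is within bounded Hilbert–Schmidt distance of the compression of $K$ to $L^2(1,N)$. That compression is unitarily equivalent to convolution by $-k$ on an interval of length $L=\log N$.

The Kac–Murdock–Szegő theorem [12] applies to a real, even, integrable kernel $k$ with transform $\kappa$. If $\lambda>0$ and $\{\kappa=\lambda\}$ is null, it says that the truncated convolution has $\frac L{2\pi}|\{\kappa>\lambda\}|+o(L)$ eigenvalues above $\lambda$. Here $|\{\kappa>\lambda\}|=2\Omega(\lambda)$. Weyl's inequalities and the continuity of $\Omega$ transfer the count to $K_N$. ∎

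## B The stimulus near a regular spike

From here on, $c$ denotes constants depending only on $n,\sigma,T,T_0$. We use the variational formula $H(\tilde P|P)=\sup_\Psi(\tilde{\mathbb E}\Psi-\log\mathbb Ee^\Psi)$, with the supremum over bounded $\Psi$. If $\tilde P$ is carried by an event $A$, it gives

$$\tilde{\mathbb E}\Psi\le H(\tilde P|P)+\log\mathbb E[e^\Psi;A].\tag{6}$$

Call a spike **$r$-good** if it is $r$-regular, $r$ is below a sufficiently small constant, and

$$\sigma|B_t-B_s|\le r^{-1}|t-s|^{1/3}\quad\text{on }[-1,T_0].$$

Let $\rho'$ be the largest dyadic such $r$. It is almost surely positive. The Hölder constant of $B$ has finite mean under $P$, so by (6), $\mathbb E^*\log(1/\rho')$ is finite whenever $\mathbb E^*\log(1/\rho)$ is.

Define the reversed input

$$X_s=B_\tau-B_{\tau-s},\qquad -1\le s\le T+1.$$

Let $\nu_\varepsilon$ be the law of a path that follows $R$ on $[0,\varepsilon]$ and has independent Brownian increments elsewhere. Let $\nu_\varepsilon^{\pm1}$ be the law of plus or minus this path, and let $\nu_\varepsilon^0$ be two-sided Wiener measure. We adjoin an independent standard Gaussian $\zeta'$ to the probability space, under every measure considered.

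**Lemma 2.** *Let $\varepsilon=r^{18}$. The $r$-good spikes can be partitioned into at most $r^{-c}$ events $A$, with $\chi$ constant on each. On each $A$ there is a process $X'$, with $X_s-X'_s=\int_0^su$, such that every $\tilde P\ll P$ carried by $A$ satisfies*

$$\tilde{\mathbb E}\|u\|_{L^2}^2+H\big(\operatorname{Law}_{\tilde P}(X',\tau)\,\big|\,\mu\big)\le c\Big(H(\tilde P|P)+\log\frac1r\Big),$$

*where $\mu=\nu_\varepsilon^\chi\otimes\operatorname{Unif}[0,T_0]$.*

The idea is to resample one Gaussian increment just before the spike. This removes the constraint that the path ends exactly on the threshold.

*Proof.* It suffices to prove, for all $\Phi\ge0$,

$$\mathbb E\big[e^{\|u\|^2/12};A\big]\le c,\qquad \mathbb E[\Phi(X',\tau);A]\le r^{-c}\|\Phi\|_{L^4(\mu)}.\tag{7}$$

Indeed, the first bound and (6) control $u$. The second, with $\Phi=e^{\Psi/4}$, gives

$$\tilde{\mathbb E}\Psi(X',\tau)-\log\mu(e^\Psi)\le4H(\tilde P|P)+c\log(1/r),$$

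which controls the entropy.

**Localization.** Partition the spikes according to three labels:

- the value of $\chi$;
- the time $t_0\in\varepsilon\mathbb Z$ with $\tau-t_0\in[2\varepsilon,3\varepsilon)$;
- the lattice cube of diameter $r^5$ that contains $y^*$.

There are at most $r^{-c}$ cells. Fix a cell $A$ and one value $y_A$ that $y^*$ takes on it. Integrating (1) backward from $\tau$ gives

$$|Y_t-y^*|\le\big(3\varepsilon+(3\varepsilon)^{1/3}\big)/r\le2r^5\qquad(t_0\le t<\tau).$$

So on $A$ this part of the trajectory stays within $3r^5$ of $y_A$. The bounds of $r$-regularity hold on the ball of radius $r$ about $y_A$.

In the direct case we may assume $\chi=1$, by reflecting $V$ and $B$. Consider $O=\{|V-V_A|<r/2,\ |W-W_A|<r^4\}$. The function $\theta$ increases in $V$ and has opposite signs on the two faces $V=V_A\pm r/2$. Within $O$, the subthreshold region is therefore $\{V<\varphi(W)\}$, with $|\nabla\varphi|\le r^{-2}$. Put

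$$g_t=\sigma^{-1}(f_V-\nabla\varphi\cdot f_W)(Y_t)$$

when $Y_t\in O$ and $t_0\le t\le t_0+3\varepsilon$, and $g_t=0$ otherwise. In the hidden case put $g=0$. In both cases $g$ is adapted and $\int g^2\le1$.

**Resampling.** Let $t_1=t_0+\varepsilon$ and $\psi(t)=\varepsilon^{-1/2}\min\{(t-t_0)^+,\varepsilon\}$. Set

$$\hat B_t=B_t+\int_{-\infty}^tg,\qquad \zeta=\frac{\hat B_{t_1}-\hat B_{t_0}}{\sqrt\varepsilon},\qquad B'=\hat B+(\zeta'-\zeta)\psi,$$

and $X'_s=B'_\tau-B'_{\tau-s}$. Then

$$\|u\|\le2+|B_{t_1}-B_{t_0}|/\sqrt\varepsilon+|\zeta'|,$$

which gives the first bound in (7).

Let $dQ=\exp(-\int g\,dB-\frac12\int g^2)\,dP$, so that $\mathbb E_Q(dP/dQ)^2\le e$. Under $Q$, both $\hat B$ and $B'$ are Brownian motions, and $\zeta$ is a standard Gaussian independent of $\mathcal F_{t_0}\vee\sigma(B')$.

**Direct crossings.** For $x>0$, let $t_1+L_x$ be the first time after $t_1$ at which $B'-B'_{t_1}$ reaches $x$. Let $X^x$ be $B'$ reversed from that time.

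On $A$ we have $d(V-\varphi(W))=\sigma\,d\hat B$ during $[t_0,\tau)$. Also, $B'$ and $\hat B$ have the same increments after $t_1$. Hence, on $A$,

$$\tau=t_1+L_x,\qquad \varepsilon\le L_x\le2\varepsilon,\qquad x=x_0-\sqrt\varepsilon\,\zeta>0,$$

where $x_0=\sigma^{-1}(\varphi(W_{t_0})-V_{t_0})$ if $Y_{t_0}\in O$, and $x_0=0$ otherwise. Under $Q$, the conditional density of $x$ given $B'$ is at most $\varepsilon^{-1/2}$.

For fixed $x$, Williams' reversal theorem [8] says that given $L_x=L$, the path $X^x$ on $[0,L]$ is a three-dimensional Bessel bridge from $0$ to $x$. Its increments elsewhere are independent and Brownian. The densities of $L_x$ at $L$ and of $R_L$ at $x$ are, respectively,

$$\frac{x\,e^{-x^2/2L}}{\sqrt{2\pi L^3}}\qquad\text{and}\qquad\frac{2x^2e^{-x^2/2L}}{\sqrt{2\pi L^3}}.$$

Their ratio is $1/(2x)$, as in Imhof's relation [9]. Moreover, for $L\ge\varepsilon$,

$$d\nu_L=(X_L/X_\varepsilon)\,\mathbf 1\{X>0\text{ on }[\varepsilon,L]\}\,d\nu_\varepsilon .$$

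Extend $\Phi$ by zero to times outside $[0,T_0]$. These facts give

$$\begin{aligned}\mathbb E_Q[\Phi(X',\tau);A]&\le\varepsilon^{-1/2}\int_\varepsilon^{2\varepsilon}\nu_L\!\left[\frac{\Phi(X,t_1+L)}{2X_L}\right]dL\\&\le\varepsilon^{-1/2}\int_0^{T_0}\nu_\varepsilon\!\left[\frac{\Phi(X,t)}{2X_\varepsilon}\right]dt\ \le\ \frac{T_0}{2\varepsilon}\|\Phi\|_{L^2(\mu)}.\end{aligned}$$

The last step uses $\mathbb ER_\varepsilon^{-2}=1/\varepsilon$. Apply this to $\Phi^2$ and return to $P$ by Cauchy–Schwarz to obtain (7).

**Hidden crossings.** Here $Q=P$. Fix $Y_{t_0}$ and $B'$, and let $Y^z$ solve (1) from $Y_{t_0}$ with driving path $B'+(z-\zeta')\psi$. Call $z$ admissible if $Y^z$ stays in the ball of radius $r$ about $y_A$ up to a first zero $\tau(z)$ of $\theta$, with $\tau(z)-t_0\in[2\varepsilon,3\varepsilon]$. On $A$, the value $\zeta$ is admissible and $\tau=\tau(\zeta)$.

Take admissible $z,z'$, and put $h=\sigma(z-z')$ and $t=\min\{\tau(z),\tau(z')\}$. Gronwall's inequality gives

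$$|Y^z-Y^{z'}-h\psi e_V|\le6|h|\varepsilon^{3/2}/r\quad\text{on }[t_0,t].$$

Along either trajectory $d\theta/dt=a$. On the ball, $\partial_Va$ has constant sign and magnitude at least $r$. Since $\int_{t_0}^t\psi\ge\varepsilon^{3/2}$,

$$|\theta(Y_t^z)-\theta(Y_t^{z'})|\ge|h|\varepsilon^{3/2}\big(r-18\varepsilon/r^2\big)\ge\tfrac12r|h|\varepsilon^{3/2}.$$

One of these two values of $\theta$ is zero, and the other changes at speed at most $1/r$. Therefore

$$|\tau(z)-\tau(z')|\ge\tfrac12\sigma r^2\varepsilon^{3/2}|z-z'|.$$

Given $Y_{t_0}$ and $B'$, the law of $\tau(\zeta)$, restricted to admissible $\zeta$, thus has density at most $r^{-c}$. Reversing $B'$ from a fixed time gives Wiener measure. Hence $\mathbb E[\Phi(X',\tau);A]\le r^{-c}\|\Phi\|_{L^1(\mu)}$, which implies (7). ∎

## C Construction of the coupling

Write $\mathcal W$ for the quadratic Wasserstein distance. We use the following form of Talagrand's inequality [11]. If a probability $\Lambda$ has a log-concave density with respect to the standard Gaussian, then

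$$\mathcal W^2(\Lambda',\Lambda)\le2H(\Lambda'|\Lambda)\quad\text{for every probability }\Lambda'.\tag{8}$$

By Prékopa's theorem [13], this class of measures is closed under orthogonal projection.

For $|d|\le1$ and $0<\varepsilon\le1$, let $\Lambda_{d,\varepsilon}$ be the law under $\nu_\varepsilon$ of the normalized increments over the bins $[d+(j-1)\Delta,\,d+j\Delta]$, $1\le j\le N$.

**Lemma 3.** *The law $\Lambda_{d,\varepsilon}$ satisfies (8). Moreover,*

$$\mathcal W^2(\Lambda_{d,\varepsilon},\Lambda_N^1)\le c\Big(1+\log\frac1\varepsilon+\log\big(1+\tfrac{|d|}\Delta\big)\Big),\qquad \mathcal W^2(\Lambda_N^0,\Lambda_N^1)\le c(1+\log N).$$

*Proof.* Add $0$ and $\varepsilon$ to the bin endpoints. Let $0<s_1<\dots<s_l=\varepsilon$ be the resulting points in $(0,\varepsilon]$, with path values $x_i$. Relative to Brownian increments, the density is supported on $\{x_i>0\text{ for all }i\}$ and is proportional to

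$$x_1x_l\prod_{i<l}\Big(1-e^{-2x_ix_{i+1}/(s_{i+1}-s_i)}\Big).$$

This is log-concave, because $\sqrt{xy}$ is concave and $\log(1-e^{-z^2})$ is increasing and concave for $z>0$. Passing to the original bins is an orthogonal projection of the normalized increments. This proves (8).

For the distances, we drive all processes by one Brownian motion $\beta$, using $dR=d\beta+ds/R$. A drift difference $b$ changes the normalized bin vector by at most $\|b\|_{L^2}$, and also by at most $\Delta^{-1/2}\|b\|_{L^1}$. Call the mean square of this change its cost.

We have $\int_0^\Delta ds/R_s=R_\Delta-\beta_\Delta$ and $\mathbb ER_s^{-2}=1/s$. Use the $L^1$ bound for the first $\Delta$ units of time and the $L^2$ bound afterward. The Bessel drift during its first $h\ge\Delta$ units of time then costs at most

$$c\big(1+\log(h/\Delta)\big).\tag{9}$$

Taking $h=T$ proves the second distance estimate.

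For the first, continuing the Bessel drift beyond age $\varepsilon$ costs at most $\log((T+1)/\varepsilon)$. It remains to compare Bessel processes started at the times $-d$ and $0$. Call the earlier one $R$ and the later one $R'$, and let $s_0$ be the later starting time.

After $s_0$, their difference obeys $(R-R')^{\displaystyle\cdot}=-(R-R')/(RR')$. Thus $0\le R-R'\le R_{s_0}$, and

$$0\le\frac1{R'_s}-\frac1{R_s}\le\frac1{R'_s}\min\Big(1,\frac{R_{s_0}}{R'_s}\Big)\le R_{s_0}^{1/4}(R'_s)^{-5/4}.$$

Since $R_{s_0}$ is independent of $R'$, the mean square of the right side is at most $c|d|^{1/4}(s-s_0)^{-5/4}$. With $h=|d|+\Delta$, its integral over $s\ge2h$ is bounded by a constant. On $[0,2h]$, apply (9) to each drift separately. ∎

*Proof of the Proposition.* Take $N\ge2$ large enough that $\Delta\le1$. For a countable partition with probabilities $w_i$ and conditional laws $\tilde P_i$,

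$$D_N(\tilde P)\le\sum_iw_iD_N(\tilde P_i),\qquad \sum_iw_iH(\tilde P_i|P)=H(\tilde P|P)+\sum_iw_i\log\frac1{w_i}.\tag{10}$$

The inequality follows by mixing couplings, and the identity from the definition of entropy.

**A bound for good spikes.** Suppose $\tilde P$ is carried by $r$-good spikes with $|\tau_N-\tau|\le M\Delta\le1$, where $M\ge1$. We claim that

$$D_N(\tilde P)\le c\Big(H(\tilde P|P)+\log\frac1r+\log M\Big).\tag{11}$$

Use the partition of Lemma 2. If $\tau_N$ lies on the grid, refine it by the integer $\tau_N/\Delta-\lfloor\tau/\Delta\rfloor$. There are at most $r^{-c}(2M+3)$ cells. On each, the offset $d=\tau-\tau_N$ is a function of $\tau$, and $\xi$ consists of the normalized increments of $X$ on the bins with offset $d$.

Within a cell we make three replacements.

1. Replacing $X$ by $X'$ costs at most the mean of $\|u\|^2$.
2. Condition on $\tau$. By the chain rule and data processing, the mean entropy of the binned $X'$ relative to the binned $\nu_\varepsilon^\chi$ is at most the entropy in Lemma 2. By (8), passing to the binned $\nu_\varepsilon^\chi$ costs at most twice this amount.
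3. For $\chi=\pm1$, Lemma 3 bounds the cost of passing to $\Lambda_N^\chi$. For $\chi=0$ the two laws already agree.

The last law does not depend on $\tau$. The triangle inequality and the convexity of $\mathcal W^2$, followed by Lemma 2 and (10), give (11).

**A bound for all spikes.** If $\tau_N$ lies on the grid, partition by $(\chi,\tau_N)$ into at most $cN$ cells. On each cell, $\xi$ agrees with a fixed vector of increments that is standard Gaussian under $P$. By (8), Lemma 3 and (10),

$$D_N(\tilde P)\le c\big(H(\tilde P|P)+\log N\big).\tag{12}$$

**Conclusion.** Under the assumptions of Theorem 1, fix a small $r$ and $0<\eta<1$. Let $G_N$ be the event that the spike is $r$-good and $|\tau_N-\tau|\le\Delta^{1-\eta}$. Apply (11) on $G_N$ with $M=\Delta^{-\eta}$, and (12) on its complement. By (10),

$$D_N(P^*)\le c\Big(H(P^*|P)+\log\frac1r+\eta\log\frac1\Delta+P^*(G_N^c)\log N\Big).$$

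Divide by $\log N$ and let $N\to\infty$, using (2). Then let $\eta\to0$ and $r\to0$. This gives $D_N(P^*)=o(\log N)$.

Under the assumptions of Theorem 2, partition by the events $\{\rho'=2^{-j}\}$, with probabilities $w_j$. We have $\sum jw_j<\infty$, and hence $\sum w_j\log(1/w_j)<\infty$. Apply (11) with $M=1$ on each event. Then (10) gives $D_N(P^*)=O(1)$. ∎
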